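# A Short Proof of the Sampling Theorem for Convex Training of Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network can be trained by a convex program with one block of variables per activation pattern. Bai, Gautam, and Sojoudi showed that once the number of sampled patterns is linear in the number of data points, a further pattern is unlikely to lower the training loss. Their proof combines strong duality with two theorems on sampled convex programs. We replace all three by a linear dependence argument and a coin-flipping argument. The result is one inequality with a parameter $q$: integrating it gives the first sample size in the theorem, and setting $q=1/2$ gives the second. The proof covers every real-valued convex loss and every sampling distribution. The printed theorem needs two corrections, which we show are necessary. We also show that the companion claim of linear convergence for ADMM is false as stated, and we prove a restricted version.

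## 1 Introduction

Training an artificial neural network (ANN) is normally a non-convex problem. For one hidden ReLU layer, Pilanci and Ergen [2] found an equivalent convex program, but its size is exponential in the rank of the data matrix. In practice, one keeps only $N$ randomly sampled activation patterns.

Bai, Gautam, and Sojoudi [1, Theorem 2.2] justified taking $N$ linear in the number $n$ of data points. We regard this as their main theorem, since it is their first listed contribution and the quadratic running time in their title depends on it. Their proof imports two substantial ingredients:

- **Strong duality:** The sampled program is dualized as in [2], so that patterns become constraints.
- **Scenario theory:** The dual is analyzed with the expected-violation theorem of Calafiore and Campi [3] and with a sample size [5] derived from the binomial tail theorem of Campi and Garatti [4].

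Our proof uses neither. Table 1 compares the two routes.

**Table 1.** *Ingredients of the two proofs.*

| Step | Through scenario theory | This paper |
|---|---|---|
| Preparation | Strong duality and choice of a dual optimizer | Smoothing the loss |
| Few samples determine the solution | Helly-type bound on support constraints | One linear dependence |
| First sample size | Expected violation, then Markov's inequality | Integrate (2.4) |
| Second sample size | Binomial tail theorem, then Chernoff's bound | Set $q=1/2$ in (2.4) |

Other work offers alternatives to the probabilistic step. The sampling lemma of Gärtner and Welzl [8] gives the expected violation quickly. Bousquet et al. [9] have a short block argument for stable compression schemes. At compression size $n$, however, it requires $N\ge 2n+\frac2\psi(n\log4-\log\xi)$, which misses the constant in (2.3) below. Finer bounds for degenerate problems are due to Garatti and Campi [10], Berger [11], and Calafiore [12]. Each of these general results still needs a reduction from the training problem and a conversion to explicit sample sizes. In a different direction, Kim and Pilanci [13] bound the optimality gap itself for Gaussian data.

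Several of our ingredients are known. Comparing a sample with a subsample goes back to Clarkson and Shor [6], and the case $q=1/2$ is essentially the double sampling described by Har-Peled [7]. The linear dependence step is Carathéodory's argument. The bound (2.4) is a Chernoff relaxation of the binomial tails in [4, 12], so we claim no stronger tail estimate. The simplification comes from working entirely in the primal and reading both sample sizes off one directly proved inequality.

In summary, this paper provides:

- a short, self-contained proof of the sampling theorem (Section 2; Appendices A.1 and A.2);
- the same guarantee when repeated patterns are redrawn, a case that the theorems invoked in [1] do not cover (Appendix A.3);
- a counterexample to the ADMM theorem of [1], and a restricted version that holds (Section 3).

### 1.1 Notations

The data matrix is $X\in\mathbb R^{n\times d}$, the targets are $y\in\mathbb R^n$, and $\beta>0$ is the regularization strength. We write $f(\hat y)=\ell(\hat y,y)$ for the loss, an arbitrary convex function $\mathbb R^n\to\mathbb R$. The finite set of activation patterns is
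$$\mathcal D=\{\operatorname{diag}([Xu\ge0]):u\in\mathbb R^d\}.$$
Unmarked norms are Euclidean, vector inequalities are entrywise, and logarithms are natural. Our $N$ is called $P_s$ in [1].

## 2 Convex ANN Training with Sampled Patterns

### 2.1 Prior Work – The Sampling Theorem

Each $D\in\mathcal D$ has a block of variables $x_D=(v,w)$ in the closed convex cone
$$C_D=\{(v,w):(2D-I_n)Xv\ge0,\ (2D-I_n)Xw\ge0\}.$$
The block has output $L_Dx_D=DX(v-w)$ and penalty $R(x_D)=\beta(\|v\|+\|w\|)$. Training with the patterns in $S\subseteq\mathcal D$ gives the value
$$p(S)=\inf\Big\{f\Big(\sum_D L_Dx_D\Big)+\sum_D R(x_D)\ :\ x_D\in C_D\text{ for all }D,\ \ x_D=0\text{ for }D\notin S\Big\}.\tag{2.1}$$
Listing a pattern twice would not change this value, because adding its two blocks preserves feasibility and output without increasing the penalty.

For a distribution $\mu$ on $\mathcal D$, define
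$$\Gamma(S)=\{D\in\mathcal D:p(S\cup\{D\})<p(S)\},\qquad V(S)=\mu(\Gamma(S)).$$
The set $\Gamma(S)$ of improving patterns is disjoint from $S$. In the notation of [1], $p^\star_{s1}=p(S)$, and $V(S)$ is the probability $\mathbb P\{p^\star_{s2}<p^\star_{s1}\}$ over the additional pattern.

As printed, [1, Theorem 2.2] asserts that $V(S)\le\psi$ with probability at least $1-\xi$ whenever
$$N\ge\min\Big\{\frac{n+1}{\psi\xi}-1,\ \frac2\xi\,(n+1-\log\psi)\Big\}.\tag{2.2}$$
Two corrections bring this statement into line with the results used to prove it:

- **The second term has $\psi$ and $\xi$ transposed.** The scenario bound is $\frac2\psi(n+1-\log\xi)$.
- **The additional pattern must follow the same distribution as the sample.** It is described as uniform in [1], although the sample is generated from Gaussian vectors.

Appendix A.4 shows that the statement is false if either correction is omitted.

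### 2.2 One Inequality for Both Sample Sizes

**Theorem 2.1.** *Let $\mu$ be any distribution on $\mathcal D$, let $\psi,\xi\in(0,1)$, and draw $D_1,D_2,\dots$ independently from $\mu$. Let $S$ be either*

*(i) the set $\{D_1,\dots,D_N\}$, or*

*(ii) the set of the first $N$ distinct patterns drawn, assuming that the support of $\mu$ has at least $N$ elements.*

*Then $p(S\cup\{D\})\le p(S)$ for every $D$. If*
$$N\ge\min\Big\{\frac{n+1}{\psi\xi}-1,\ \frac2\psi\,(n+1-\log\xi)\Big\},\tag{2.3}$$
*then $V(S)\le\psi$ with probability at least $1-\xi$.*

Appendices A.1–A.3 contain the proof. Case (i) is the setting of the argument in [1], and it follows from
$$q^n\,\mathbb P\{V(S)>\psi\}\le(1-\psi+q\psi)^N\qquad\text{for all }q\in[0,1].\tag{2.4}$$
To see the idea, keep each draw with probability $q$. At most $n$ draws determine $\Gamma(S)$, and all of them survive with probability at least $q^n$. When they do, the discarded draws all avoid a set that can be computed without looking at them. This is unlikely if the set is large.

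The theorem includes both Gaussian and uniform sampling, as well as nonsmooth losses such as the hinge loss. Since $t(n+1-\log t)$ increases on $(0,1)$, it also covers the printed condition (2.2) unchanged whenever $\xi\le\psi$.

## 3 The ADMM Convergence Claim

This section is independent of Section 2.2. It explains why the other central guarantee for standard training in [1] cannot be proved as stated.

Enumerate $\mathcal D$ as $D_1,\dots,D_P$, put $F_i=D_iX$ and $G_i=(2D_i-I_n)X$, and let
$$F=[F_1\ \cdots\ F_P\ \ {-F_1}\ \cdots\ {-F_P}],\qquad G=\operatorname{blkdiag}(G_1,\dots,G_P,G_1,\dots,G_P).$$
Write $Au=(u,Gu)$ and $z=(v,s)$. Set $h(z)=\beta\sum_{i=1}^{2P}\|v_i\|$ if $s\ge0$, and $h(z)=+\infty$ otherwise. The training problem is to minimize $f(Fu)+h(z)$ subject to $Au=z$.

With scaled multiplier $\omega=(\lambda,\nu)$, penalty $\rho>0$, and step size $\gamma_a=\eta\rho$, the alternating direction method of multipliers (ADMM) of [1] is
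$$\begin{aligned}
u^+&=\arg\min_u\ f(Fu)+\tfrac\rho2\|Au-z+\omega\|^2,\\
z^+&=\arg\min_{z'}\ h(z')+\tfrac\rho2\|Au^+-z'+\omega\|^2,\\
\omega^+&=\omega+\eta\,(Au^+-z^+).
\end{aligned}$$
According to [1, Theorem 3.1], which is deduced from [14], these iterates converge linearly to a primal-dual solution if $f$ is strictly convex with Lipschitz gradient and $\eta$ is small. Here, linear convergence means that the error at step $k$ is $O(\kappa^k)$ for some $\kappa<1$.

**Proposition 3.1.**

*(a) Let $X=\operatorname{diag}(1,-1)$, $y=(1,0)$, $\beta=1$, and $f(\hat y)=\frac12\|\hat y-y\|^2$. For every $\rho>0$ and $\eta\in(0,1]$, there is a starting point from which the iterates do not converge linearly to a primal-dual solution.*

*(b) If $f$ is differentiable and bounded below and $\eta\in(0,1)$, the iterates converge to a primal-dual solution. The convergence is linear if, in addition, $\nabla f$ is Lipschitz, $f$ is strongly convex on bounded sets, and no block of the limit has both $v_i=0$ and $\rho\|\lambda_i\|=\beta$.*

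The proof is in Appendix A.5. Part (b) is weaker than the claim in [1]. It uses the classical ADMM energy estimate and the error-bound method for group norms (see Tseng [16]).

## 4 Concluding Remarks

The sampling theorem rests on one structural fact: for a smooth loss, at most $n$ sampled patterns determine which other patterns would help. Random deletion turns this fact into both sample sizes of [1]. As in the original theorem, the conclusion bounds the probability of an improvement and says nothing about its size.

## Appendix A Proofs

### A.1 Proof of Theorem 2.1(i)

Adding a pattern enlarges the feasible set of (2.1), so $p(S\cup\{D\})\le p(S)$.

**Smoothing.** We may assume that $f$ is differentiable and bounded below. Indeed, let
$$f_\varepsilon(\hat y)=\mathbb E f(\hat y+\varepsilon W)+\varepsilon\|\hat y\|^2,$$
where $W$ has a smooth, symmetric, compactly supported density. This function is convex and differentiable. By Jensen's inequality it is at least $f+\varepsilon\|\cdot\|^2$, which is bounded below.

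As $\varepsilon\to0$, we have $f_\varepsilon\to f$ pointwise from above, so the corresponding infima satisfy $p_\varepsilon(U)\to p(U)$ for every $U\subseteq\mathcal D$. There are finitely many strict inequalities $p(U\cup\{D\})<p(U)$, and all of them persist for small $\varepsilon$. Replacing $f$ by such an $f_\varepsilon$ can therefore only increase $V$.

We use the following lemma, proved in Appendix A.2.

**Lemma A.1.** *If $f$ is differentiable and bounded below, every $S\subseteq\mathcal D$ has a subset $B$ with $|B|\le n$ such that $\Gamma(T)=\Gamma(S)$ whenever $B\subseteq T\subseteq S$.*

**Coin flips.** Keep each of the $N$ draws independently with probability $q$, and let $T$ be the set of kept patterns. Consider the event
$$\mathcal E=\{V(T)>\psi\text{ and no discarded draw lies in }\Gamma(T)\}.$$

First condition on all the draws, and suppose that $V(S)>\psi$. With probability at least $q^n$, the first copy of every pattern in $B$ is kept. Then $\Gamma(T)=\Gamma(S)$, which is disjoint from $S$, so $\mathcal E$ occurs.

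Next condition instead on the coins and the kept draws. The $j$ discarded draws are still independent with distribution $\mu$, so $\mathcal E$ has conditional probability at most $(1-\psi)^j$. Since $j$ is binomial with parameters $N$ and $1-q$,
$$q^n\,\mathbb P\{V(S)>\psi\}\le\mathbb P(\mathcal E)\le\mathbb E(1-\psi)^j=(1-\psi+q\psi)^N.$$
This is (2.4). Integrating over $q\in[0,1]$ and setting $q=1/2$ give, respectively,
$$\mathbb P\{V(S)>\psi\}\le\frac{n+1}{(N+1)\psi}\qquad\text{and}\qquad\mathbb P\{V(S)>\psi\}\le2^ne^{-N\psi/2}.$$
Under (2.3), at least one of these bounds is at most $\xi$. $\square$

### A.2 Proof of Lemma A.1

The objective of (2.1) is continuous and coercive on a closed feasible set. Choose a minimizer $x$ whose support $B=\{D:x_D\ne0\}$ is as small as possible.

If $|B|>n$, there is a nontrivial relation $\sum_{D\in B}c_DL_Dx_D=0$ in $\mathbb R^n$. Multiply each $x_D$ by $1+tc_D$. On the interval of $t$ where all factors are nonnegative, the point stays feasible, the loss is unchanged, and the penalty is affine in $t$. The objective is minimal at the interior point $t=0$, so it is constant. At a finite endpoint of the interval, some block vanishes, contradicting the choice of $x$. Hence $|B|\le n$.

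Let $g=\nabla f(\sum_DL_Dx_D)$. By the first-order optimality condition, $x$ is optimal for a pattern set $U\supseteq B$ exactly when it is optimal after $f$ is replaced by its linearization. The linearized problem separates into blocks, so this means that for every $D\in U$,
$$x_D\ \text{ minimizes }\ g^\top L_D(\cdot)+R(\cdot)\ \text{ over }C_D.\tag{A.1}$$
In particular, (A.1) holds for all $D\in S$. If $B\subseteq T\subseteq S$, then $x$ is optimal for $T$, and it remains optimal for $T\cup\{D\}$ exactly when $D$ satisfies (A.1). Thus $\Gamma(T)$ is the set of patterns violating (A.1), which does not depend on $T$. $\square$

### A.3 Proof of Theorem 2.1(ii)

Smooth the loss as before. If the support of $\mu$ has exactly $N$ elements, then $V(S)=0$. Otherwise, let $\tau$ and $\sigma$ be the arrival times of the $N$th and $(N+1)$st distinct patterns. Write $S_m=\{D_1,\dots,D_m\}$, so that $S=S_\tau$.

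Call an index *essential at time $m$* if deleting that draw from the first $m$ draws changes $\Gamma$. By Lemma A.1, at most $n$ indices are essential at any time.

**First sample size.** We have
$$\mathbb EV(S)=\sum_{m\ge N}\mathbb P\{\tau=m,\ D_{m+1}\in\Gamma(S_m)\}.$$
On the $m$th event, both $D_m$ and $D_{m+1}$ are new patterns. Exchanging them produces a sequence in which $\sigma=m+1$ and the index $m$ is essential at time $m+1$. The event $\{\sigma=m+1\}$ is invariant under permutations of the first $m$ draws, so the $m$th term is at most $\frac nm\mathbb P\{\sigma=m+1\}$.

Summing gives $\mathbb EV(S)\le n/N$. If $N+1\ge(n+1)/(\psi\xi)$, then $N\ge n$, and Markov's inequality yields
$$\mathbb P\{V(S)>\psi\}\le\frac n{N\psi}\le\frac{n+1}{(N+1)\psi}\le\xi.$$

**Second sample size.** Suppose that $V(S)>\psi$, and take the first $m\ge N$ with $V(S_m)>\psi$. Either $m=N$, or the index $m$ is essential at time $m$. Put $b_m=\mathbb P\{V(S_m)>\psi\}$, which is at most $2^n(1-\psi/2)^m$ by (2.4). Symmetry in the first $m$ draws gives
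$$\mathbb P\{V(S)>\psi\}\le b_N+\sum_{m>N}\frac nm\,b_m\le\Big(1+\frac{2n}{N\psi}\Big)2^ne^{-N\psi/2}.$$
If $N\psi\ge2(n+1-\log\xi)$, this is at most $(2/e)^{n+1}\xi\le\xi$. $\square$

### A.4 Details About the Two Corrections

Both examples use the squared loss and apply to both sampling schemes. At $x=0$, condition (A.1) reads
$$y^\top DX(v-w)\le\beta(\|v\|+\|w\|)\qquad\text{for all }(v,w)\in C_D.\tag{A.2}$$
If every pattern in $S$ satisfies (A.2), then $\Gamma(S)$ consists of the patterns that violate it.

**The transposed parameters.** Take $X=I_{10}$, $y=\mathbf 1$, and $\beta=3$. Gaussian sampling is then uniform on the $1024$ patterns. Every $D\ne I_{10}$ satisfies (A.2) by Cauchy–Schwarz, while $D=I_{10}$ violates it at $(v,w)=(\mathbf 1,0)$. Hence $V(S)=2^{-10}$ whenever $I_{10}\notin S$.

For $\psi=2^{-11}$ and $\xi=1/2$, condition (2.2) allows $N=75$. Yet $\mathbb P\{V(S)>\psi\}\ge1-75/1024>\xi$.

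**The two distributions.** Take $X=\operatorname{blkdiag}(X_0,I_9)$, where $X_0$ has rows $(0,1)$, $(1,\delta)$, and $(-1,\delta)$ with $\delta>0$. Let $y=e_1$ and $\beta=(1+\delta^2)^{-1/2}$. Call a pattern *rare* if its first three diagonal entries are $1$.

Rare patterns violate (A.2) at $(v,w)=(e_2,0)$. Every other pattern satisfies it: either $D_{11}=0$, or the cone forces $w_2\ge0$ and $0\le\delta v_2\le|v_1|$, whence $v_2\le\beta\|v\|$.

With $n=12$, $\psi=1/10$, and $\xi=1/2$, the first term of (2.3) allows $N=259$. The number of Gaussian draws used is at most the time needed to see all $512$ patterns of the last nine rows, which does not depend on $\delta$. As $\delta\to0$, the Gaussian probability of a rare pattern tends to zero, so $S$ contains none with probability tending to one. However, rare patterns form at least $1/8$ of $\mathcal D$. A uniform additional pattern then improves the value with probability at least $1/8>\psi$.

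### A.5 Proof of Proposition 3.1

Dividing $f$ and $\beta$ by $\rho$, we may take $\rho=1$. A primal-dual solution is a triple satisfying
$$Au^\star=z^\star,\qquad\omega^\star\in\partial h(z^\star),\qquad F^\top\nabla f(Fu^\star)+A^\top\omega^\star=0.$$
Put $r=Au^+-z^+$, $e=z^+-z$, and $\tilde\omega=(\tilde\lambda,\tilde\nu)=\omega+r$. The updates give
$$\tilde\omega\in\partial h(z^+),\qquad F^\top\nabla f(Fu^+)+A^\top(\tilde\omega+e)=0.\tag{A.3}$$
For any solution, convexity implies
$$M:=\langle\nabla f(Fu^+)-\nabla f(Fu^\star),F(u^+-u^\star)\rangle+\langle\tilde\omega-\omega^\star,z^+-z^\star\rangle\ge0.$$
By (A.3), $M=-\langle\tilde\omega-\omega^\star,r\rangle-\langle e,z^+-z^\star+r\rangle$. Expanding the energy $E=\|z-z^\star\|^2+\|\omega-\omega^\star\|^2/\eta$ therefore yields
$$E-E^+=2M+\|r+e\|^2+(1-\eta)\|r\|^2\ge0.\tag{A.4}$$

**Part (a).** After the normalization, $f=\frac\beta2\|\cdot-y\|^2$ for some $\beta>0$. The objective is
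$$\tfrac\beta2+\tfrac\beta2\|Fu\|^2+\beta\Big(\sum_i\|u_i\|-(Fu)_1\Big).$$
The last term is nonnegative, and it follows that $u=0$ is the only minimizer. The optimal multipliers are those with $\lambda+G^\top\nu=\beta F^\top y$, $\nu\le0$, and $\|\lambda_i\|\le\beta$ for all $i$. One of them is $(\beta F^\top y,0)$.

Consider the block $i$ with $F_i=\operatorname{diag}(1,0)$ and $G_i=I_2$. These conditions force $\lambda_i=(\beta,0)$ and $\nu_i=0$. Let $a$, $b$, and $c$ be the second coordinates of $\lambda_i-\nu_i$, $v_i$, and $s_i$. Then $a=0$ at every solution.

Start at the solution above, but change the second coordinate of $\lambda_i$ to $\beta\sqrt\eta$. By (A.4), $\|v^k\|\le\beta$ for all $k$. The corresponding column of $F$ is zero, so the updates in this coordinate are
$$b^+=\theta\,\frac{b+c+a}2,\qquad c^+=\max\Big\{0,\frac{b+c-a}2\Big\},\qquad a^+=a-\eta\,(b^+-c^+),$$
where $\theta=\|v_i^+\|/(\|v_i^+\|+\beta)\le1/2$ is the shrinkage factor of the block.

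If $c=0$ and $0\le b\le a$, then $c^+=0$ and $0\le b^+\le\theta a\le(1-\theta)a\le a^+$. By induction,
$$a^k\ge\beta\sqrt\eta\,\prod_{j<k}(1-\theta_j).$$
Linear convergence to a solution would give $\sum_j\theta_j<\infty$. The product would then stay bounded away from zero, contradicting $a^k\to0$.

**Part (b).** A solution exists because the objective is coercive and the constraints are linear. By (A.4), the iterates are bounded and $r,e\to0$. By (A.3), every cluster point is a solution. Applying (A.4) to one such point shows that the whole sequence converges to it. Denote this limit by bars.

For the rate, let $J=\{i:\bar v_i\ne0\}$ and consider sufficiently late steps. For $i\notin J$, we have $\|\tilde\lambda_i\|<\beta$, so $v_i^+=0$. For $i\in J$, the norm $\|v_i^+\|$ is bounded away from zero and $\tilde\lambda_i=\beta v_i^+/\|v_i^+\|$. Let $Z$ be the set of zero coordinates of $s^+$, and define a polyhedron $Q_Z$ by
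$$\begin{gathered}
Au=z,\qquad Fu=F\bar u,\qquad A^\top\omega=A^\top\bar\omega,\qquad s_Z=0\ge\nu_Z,\qquad s_{Z^c}\ge0=\nu_{Z^c},\\
\lambda_i=\bar\lambda_i\ \text{ and }\ v_i\in\mathbb R_{\ge0}\bar\lambda_i\quad(i\in J),\qquad v_i=0\quad(i\notin J).
\end{gathered}$$
At late steps, $Z$ is one of the sets that recur infinitely often, so $Q_Z$ contains the limit. Every point of $Q_Z$ close enough to the limit is a solution.

Put $\zeta=\|F(u^+-\bar u)\|+\sum_{i\in J}\|\tilde\lambda_i-\bar\lambda_i\|$. By (A.3), the point $(u^+,z^+,\tilde\omega)$ violates the constraints of $Q_Z$ by $O(\|r\|+\|e\|+\zeta)$. Hoffman's theorem [15] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Let $\Delta$ be the minimum of $E$ over all solutions. Since there are finitely many $Z$ and $\|\omega^+-\tilde\omega\|\le\|r\|$, we obtain
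$$\Delta^+=O(\|r\|^2+\|e\|^2+\zeta^2).$$

Every solution has $Fu^\star=F\bar u$ by strict convexity. It also has $\lambda_i^\star=\bar\lambda_i$ for $i\in J$, because any optimal multiplier can be paired with $(\bar u,\bar z)$. All block contributions to $M$ are nonnegative, and a block $i\in J$ contributes at least
$$\langle\tilde\lambda_i-\bar\lambda_i,v_i^+\rangle=\frac{\|v_i^+\|}{2\beta}\,\|\tilde\lambda_i-\bar\lambda_i\|^2.$$
Together with strong convexity on bounded sets, this gives $\zeta^2=O(M)$ uniformly over solutions.

Applying (A.4) to the solution attaining $\Delta$ now yields $\Delta^+=O(\Delta-\Delta^+)$, so $\Delta$ decays geometrically. Since $E$ is nonincreasing, $(z,\omega)$ lies within $2\sqrt\Delta$ of its limit in the energy norm. Finally, $u^+=v^++(\lambda^+-\lambda)/\eta$ converges at the same rate. $\square$
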